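# Distance Laplacian Algebras on Randomly Sampled Subgraphs: Size-Independent Approximation of Local Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgraph filter learning (SFL) fits filters on an observed node subset using noncommutative polynomials in distance-$k$ Laplacians. The known expressiveness guarantee for this algebra requires one extra primitive per observed node. We determine what the unnormalized Laplacians approximate on their own. We consider locally convergent bounded-degree graphs whose limit has sphere sizes tending to infinity, and retain each node independently with a fixed probability $\gamma\in(0,1)$. Every filter computed from the distances among nearby retained nodes is then approximated, in mean square per node, by one polynomial that does not depend on the graph size. The residual error is at most proportional to the density of nodes near a node that distant spheres fail to distinguish from another. Such a term is unavoidable in general. It vanishes on lattices of dimension at least two and on locally tree-like regular graphs of degree at least three. On those graphs, an algebra of fixed size comes arbitrarily close to the per-node oracle risk for well-conditioned signals with quasi-local second moments. For Gaussian signals, one training pair suffices. The results are asymptotic and give no rate for the size of the algebra.

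## I. Introduction

When a graph signal is observed only on a subset $U$ of the nodes, polynomials in the induced Laplacian miss the interactions that pass through hidden nodes. Zhang, Ji, Zhao, Wen and Tay [1] address this with the subgraph filter free algebra (SFFA). For each $k$, they join the nodes of $U$ at ambient distance $k$, take the Laplacian of the resulting graph, and form noncommutative polynomials in these Laplacians. On randomly chosen subsets, their filters outperform single-shift filters.

The theory in [1] concerns larger filter spaces. Its expressiveness theorem adds all $|U|$ diagonal matrix units to the primitives, and its risk bounds are for the space of all $k$-hop matrices. Both spaces grow with the graph. This leaves open whether the distance Laplacians alone, with a fixed number of coefficients, can approach the oracle filter. It is not even evident that they can approximate the induced adjacency matrix, since the algebra has no operation that extracts a diagonal.

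We answer these questions for random subsets of bounded-degree graphs with growing spheres (Assumption 1). Our contributions are as follows.

- We prove a Stone–Weierstrass theorem for the SFFA (Theorem 1). If distant spheres distinguish the nodes, polynomials of size independent of the graph approximate *every* local, permutation-equivariant filter determined by the metric on $U$. This includes rules that use arbitrary nonlinear computations. Without that condition, the error is controlled by the density of undistinguished nodes.
- We show that, for fixed parameters and large graphs, the true dimension of the SFFA equals its formal dimension (Theorem 2). Only the upper bound is given in [1].
- On lattices and locally tree-like regular graphs, we show that a fixed SFFA approaches the oracle risk under a locality and conditioning assumption on the signals. In the Gaussian case, least squares achieves this from one training pair (Theorem 3).

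We use the unnormalized Laplacians proposed in [1, Sec. III-C]. The normalized variant used in the experiments of [1] is not covered.

### A. Related Work

*1) Filters with several shifts.* Subgraph signal processing was formulated in [2]. Noncommutative polynomial filters, their stability and their transferability are studied in [3], [4]. Our question is which operators such polynomials reach for the distance Laplacians.

*2) Expressiveness of matrix operations.* Geerts [5] shows that forming diagonal matrices and taking entrywise products strictly increase the power of matrix languages on graphs. For dense random graphs, the full matrix algebra is generated by the adjacency matrix with the all-ones matrix [6], or when entrywise products are allowed [7]. Those results concern exact generation on one graph, with expressions that depend on its size. Here only sums and ordinary products are allowed, and one polynomial serves all large graphs in a sequence.

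*3) Symmetry breaking and local limits.* Identifying nodes by their sphere counts goes back to Bollobás [8]. Our resolution condition is a quantitative form of the distinct spheres condition [9]. Random colorings break the automorphisms of many infinite graphs [10], but the absence of symmetries does not by itself give uniform approximation. We use the trace on local limits developed by Aldous and Lyons [11]. The coupling in Appendix B is modeled on the left-right measure of an abelian subalgebra [12].

*Organization of the paper.* Section II sets up the problem. Section III gives the approximation and dimension theorems, and Section IV derives risk guarantees. The appendices prove Theorem 1.

*Notations.* The ambient distance is $d(u,v)$. The sphere and ball of radius $k$ about $u$ are $S_k(u)$ and $B_k(u)$, and $s_k(u)=|S_k(u)|$. We write $e_u$ for a coordinate vector, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

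## II. The Approximation Problem

### A. Problem Formulation

Finite graphs $G_n$ *converge locally* to a random rooted graph $(G,o)$ if, for every $j$, the $j$-ball about a uniform node of $G_n$ converges in law to the $j$-ball about $o$. Every bounded-degree sequence has a locally convergent subsequence.

**Assumption 1.** The graphs $G_n$ are connected, have degrees at most $\Delta$, and converge locally to $(G,o)$, where $s_k(o)\to\infty$ almost surely (a.s.). The set $U$ contains each node independently with a fixed probability $\gamma\in(0,1)$.

The growth condition excludes paths and cycles. It holds whenever $G$ a.s. has percolation threshold below one, because infinitely many spheres of bounded size would block percolation.

Let $N_0=|U|$. Define matrices on $U$ by $(A_k)_{uv}=1\{d(u,v)=k\}$ and $L_k=\operatorname{diag}(A_k\mathbf 1)-A_k$. The $(k,r)$-SFFA $\mathscr A_{k,r}$ is the span of the products of at most $r$ of the matrices $L_1,\dots,L_k$, including the identity.

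**Definition 1.** A *$j$-hop distance filter* is a rule assigning a matrix $F$ to each graph and subset as follows. If $d(u,v)>j$, then $F_{vu}=0$. Otherwise $F_{vu}$ depends only on the isometry class of the metric space $(U\cap B_j(u),d)$ with $u$ and $v$ marked.

For degrees at most $\Delta$ there are finitely many such classes, so $C_F:=\sup\|Fe_u\|$ is finite. Every polynomial defining an element of $\mathscr A_{k,r}$ is a $kr$-hop distance filter. We ask for an approximate converse.

**Definition 2.** Put
$$c_k(u,v)=\frac{|S_k(u)\cap S_k(v)|}{\sqrt{s_k(u)s_k(v)}}.$$
A node $u$ of $G$ is *resolved* if $\limsup_k c_k(u,v)<1$ for every $v\ne u$. Let $\beta_j$ be the probability that $B_j(o)$ contains an unresolved node.

### B. Examples

Since $c_k(u,v)^2\le |S_k(u)\cap S_k(v)|/s_k(u)$, a node $u$ is resolved if, for each $v\neq u$, a fraction of $S_k(u)$ bounded away from zero satisfies $d(u,z)=d(u,v)+d(v,z)$. Thus $\beta_j=0$ for all $j$ in the following cases:

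- $\mathbb Z^D$ with $D\ge2$, the limit of grids and tori;
- the regular tree of degree at least three, the limit of random regular graphs and of regular graphs of growing girth;
- unimodular Galton–Watson trees with degrees in $[3,\Delta]$, by the Kesten–Stigum theorem. These are the limits of random graphs with such prescribed degrees.

## III. Expressiveness and Dimension

### A. Approximation of Distance Filters

**Theorem 1.** *Suppose Assumption 1 holds. Let $F$ be a $j$-hop distance filter, $j\geq1$, and let $\epsilon>0$. There are integers $k,r$ and a noncommutative polynomial $p$ of degree at most $r$, all independent of $n$ and $U$, such that w.h.p.*
$$\frac1{N_0}\big\|F-p(L_1,\dots,L_k)\big\|_F^2\le 4C_F^2\beta_j+\epsilon. \tag{1}$$

When all nodes are resolved, the Laplacian polynomials and the distance filters therefore have the same closure. In particular, adding entrywise products, diagonal extraction or entrywise nonlinearities to the SFFA does not enlarge its closure.

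The proof is in the appendices. Orthogonal projection onto the Laplacian algebra defines a coupling of two rooted samples, which records the samples that the algebra confuses. We show that this coupling has two parts. On the first, the two samples are locally isometric. On the second, their distant sphere counts fluctuate independently. We eliminate the second part using rare isolated pairs of sampled nodes, which give exact eigenvectors of the Laplacians.

**Remark 1.** Operator-norm approximation is impossible in general, because every $L_k$ annihilates $\mathbf 1$.

A term linear in $\beta_j$ is also necessary. To each node of a two-dimensional torus, independently with probability $\rho$, attach three new neighbors $a,b,c$, and join $a$ to $b$. The lattice nodes remain resolved, so $\beta_1=\Theta(\rho)$. If $a,b,c\in U$, then $f=e_a+e_b-2e_c$ is an eigenvector of every $L_k$. With $g=e_a+e_b+e_c$, every polynomial has $\langle g,pf\rangle=0$, whereas $\langle g,A_1f\rangle=2$. Each sampled triple thus contributes at least $2/9$ to $\|A_1-p\|_F^2$.

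### B. True Dimension

**Theorem 2.** *Suppose Assumption 1 holds, and fix $k,r$. The Gram matrix of the monomials of $\mathscr A_{k,r}$ under $N_0^{-1}\langle\cdot,\cdot\rangle_F$ converges in probability to a positive-definite matrix. Hence $\dim\mathscr A_{k,r}=\sum_{l=0}^rk^l$ w.h.p.*

*Proof.* Each Gram entry is an average of a bounded local function, so it converges to the corresponding expectation on $G$. It suffices to show that a nonzero polynomial $p$ has a nonzero row at $o$ with positive probability.

Give $L_{i_1}\cdots L_{i_s}$ the weight $i_1+\dots+i_s$. Among the monomials of $p$ of largest weight $W$, choose one, $L_{j_1}\cdots L_{j_l}$, with fewest factors. Choose $o=v_0,v_1,\dots,v_l$ in order along a geodesic, with $d(v_{i-1},v_i)=j_i$. With positive probability these are exactly the sampled nodes of $B_W(o)$.

On this event, a monomial of $p$ contributes to the entry $(v_0,v_l)$ only if it has weight $W$ and its partial sums are among those of $(j_1,\dots,j_l)$. By minimality, only the chosen monomial does so. The entry is its coefficient times $(-1)^l$. ∎

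## IV. Performance Risk

Let $(x,y)$ be square-integrable input and output signals on $G_n$, independent of $U$. Put $M=\mathbb E[xx^\top]$, $M_{yx}=\mathbb E[yx^\top]$ and
$$\mathcal R(F)=\mathbb E_{x,y}\|y_U-Fx_U\|^2 .$$
If $M\preceq\kappa_{\max}I$, then (1) and the triangle inequality give
$$\sqrt{\mathcal R(p)/N_0}\le\sqrt{\mathcal R(F)/N_0}+\sqrt{\kappa_{\max}(4C_F^2\beta_j+\epsilon)} .$$
So the SFFA competes with every distance filter under any such signal law. We now compare it with the unrestricted oracle $F^*=(M_{yx})_{UU}M_{UU}^{-1}$.

An *ambient local rule* is a matrix $H$ that, for some fixed $j$, has $H_{vu}=0$ when $d(u,v)>j$ and otherwise has $H_{vu}$ determined by the isomorphism class of the ball $B_j(u)$ with $u,v$ marked.

**Assumption 2.** We have $\kappa_{\min}I\preceq M\preceq\kappa_{\max}I$ for fixed positive constants. Both $M$ and $M_{yx}$ are *quasi-local*: for every $\delta>0$, each is within $\delta$ in operator norm of a fixed ambient local rule for all large $n$.

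This covers stationary inputs with a fixed continuous positive power spectrum, passed through a fixed continuous graph filter and observed in uncorrelated noise. It does not require $y$ to be linear in $x$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and $G$ is $\mathbb Z^D$ with $D\ge2$ or a regular tree of degree at least three. For every $\epsilon>0$ there are $k,r$, independent of $n$, such that:*

*(i) w.h.p., $\min_{F\in\mathscr A_{k,r}}\mathcal R(F)\le\mathcal R(F^*)+\epsilon N_0$;*

*(ii) if $(x,y)$ is centered Gaussian with covariance bounded in operator norm, the least-squares filter $\widehat F\in\mathscr A_{k,r}$ fitted to one pair $(x_U,y_U)$ satisfies $\mathcal R(\widehat F)\le\mathcal R(F^*)+2\epsilon N_0$ w.h.p.*

*Proof.* Let $\mathcal N$ be the closed algebra generated by the $L_k$ on the limit graph, as defined in Appendix A. By (2) there, $\mathcal N$ contains every distance filter. We claim that it contains $H_{UU}$ for every ambient local rule $H$. On the tree, $H_{vu}$ depends only on $d(u,v)$, so the claim is immediate.

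On $\mathbb Z^D$, $H_{vu}$ depends only on the multiset $\{|u_i-v_i|\}_{i\le D}$. Each adjacent pair in $U\cap B_R(u)$ splits this set according to which member of the pair is closer. The split is the one made by a coordinate hyperplane. Almost surely, for all large $R$, every hyperplane separating $u$ from $v$ arises in this way, distinct ones give distinct splits, and two of these splits are nested exactly when the hyperplanes are parallel. Counting the splits in each nested family recovers the multiset from distances alone. Thus $H_{UU}$ is an a.s. limit of distance filters with uniformly bounded entries and supports, which proves the claim.

Approximate $1/t$ by a polynomial on $[\kappa_{\min},\kappa_{\max}]$. This shows that $F^*$ is arbitrarily close in operator norm to a fixed polynomial in two matrices of the form $H_{UU}$. That polynomial is local and belongs to $\mathcal N$. By Appendix A, Laplacian polynomials approximate it in $N_0^{-1/2}\|\cdot\|_F$. Part (i) follows from $\mathcal R(F)-\mathcal R(F^*)\le\kappa_{\max}\|F-F^*\|_F^2$.

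For (ii), the finitely many monomials $X_i$ have bounded operator norms. Given $U$, the Gaussian quadratic forms $N_0^{-1}\langle X_ix_U,X_lx_U\rangle$ and $N_0^{-1}\langle X_ix_U,y_U\rangle$ have variance $O(1/N_0)$. The mean of the first array dominates $\kappa_{\min}$ times the Gram matrix of Theorem 2. Hence the empirical and population least-squares coefficients differ by $o(1)$ in probability. ∎

## V. Conclusion

Under random sampling of bounded-degree graphs with growing spheres, the distance Laplacians approximate all local distance filters, up to an error caused by unresolved nodes. On the homogeneous graphs of Theorem 3, this gives near-oracle risk with a fixed number of coefficients. Our proof uses compactness, and explicit bounds on $(k,r)$ remain open. So does the corresponding result for normalized Laplacians, whose diagonals do not carry the sphere counts used below.

## Appendix A: The Limit Algebra

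Let $\Omega$ be the compact, totally disconnected, metrizable space of isomorphism classes $\omega=(G,U,o)$, with $G$ connected of degree at most $\Delta$ and $o\in U$. Write $\omega_u$ for $\omega$ rerooted at $u\in U$. A function is *local* if it depends only on a ball of fixed radius. An operator is local if each column is supported in, and determined by, such a ball.

Let $\mu$ be the law obtained from the limit $(G,o)$ by sampling the other nodes independently with probability $\gamma$. Write $\bar\phi$ for the average of $\phi$ over this sampling. The mass-transport principle [11, Sec. 2] states that
$$\int\sum_{u\in U}g(G,U,o,u)\,d\mu=\int\sum_{u\in U}g(G,U,u,o)\,d\mu$$
for Borel $g\ge0$. It also holds for the unconditioned sample, with sums over all nodes. In particular, a.s. properties of the root hold at every node.

Let $\mathcal M$ consist of the bounded measurable families of operators on $\ell^2(U)$ that respect isomorphisms and do not depend on the root. It is a von Neumann algebra with faithful normal trace $\tau(Z)=\int\langle Ze_o,e_o\rangle d\mu$ [11, Sec. 5]. Local operators are dense in the norm $\|Z\|_\tau^2=\int\|Ze_o\|^2d\mu$. We identify a bounded function $\phi$ with $\operatorname{diag}(\phi(\omega_u))$.

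Let $\mathcal N$ be the von Neumann subalgebra generated by $I$ and the $L_k$. It is the $\|\cdot\|_\tau$-closure of the polynomials within $\mathcal M$. The orthogonal projection $\mathsf E:\mathcal M\to\mathcal N$ is positive, normal and trace preserving, and satisfies $\mathsf E(XZY)=X\mathsf E(Z)Y$ for $X,Y\in\mathcal N$ [13, Prop. V.2.36]. It preserves real operators, and all operators below are real.

For local $Z$, the average $N_0^{-1}\|Z\|_F^2$ on $G_n$ converges in probability to $\|Z\|_\tau^2$, by local convergence and Chebyshev's inequality. So Theorem 1 follows from
$$\|F-\mathsf EF\|_\tau\le2C_F\sqrt{\beta_j}. \tag{2}$$

Define
$$h_k(u)=|S_k(u)\cap U|^{1/2},\qquad b_k(u)=\big(h_k(u)-L_k^{1/2}\big)e_u .$$
We omit the argument when $u=o$. If $h_k(u)=0$, then $b_k(u)=0$. Otherwise
$$b_k(u)=\big(h_k(u)+L_k^{1/2}\big)^{-1}\mathbf 1_{S_k(u)\cap U}. \tag{3}$$
In both cases $\|b_k(u)\|\le1$.

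**Lemma 1.** *Fix $G$ with growing spheres, and condition on the sample in a finite set. Once $S_k(u)$ avoids that set, $\mathbb E\big(h_k(u)-\sqrt{\gamma s_k(u)}\big)^2\le1$. For real $a,a'$,*
$$\big|\mathbb E e^{\mathrm i(ah_k(u)+a'h_k(v))}\big|=e^{-\frac{1-\gamma}8(a^2+a'^2+2aa'c_k(u,v))}+o(1). \tag{4}$$
*Along any fixed sequence of scales $k\to\infty$, each of the following events has probability zero:*

*(a) $h_k(u)-t_k\to0$, for given numbers $t_k$;*

*(b) $h_k(u)-h_k(v)\to0$, for $u$ resolved and $v\ne u$.*

*Proof.* The first bound follows from $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$. Also,
$$h_k(u)=\sqrt{\gamma s_k(u)}+\frac{\sum_{z\in S_k(u)}(1_{z\in U}-\gamma)}{2\sqrt{\gamma s_k(u)}}+o_P(1),$$
so the central limit theorem gives (4). The events in (a) and (b) are tail events, and (4) prevents them from having probability one. ∎

Primes denote objects belonging to a second sample $\omega'$. An *intertwiner* is a bounded $T:\ell^2(U)\to\ell^2(U')$ with $TL_k=L_k'T$ for all $k$. Let $H_o$ be the closure of $\{Xe_o:X\text{ a polynomial}\}$.

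**Lemma 2.** *(a) If $T$ is an intertwiner and $T_{u'u}\ne0$, then $h_k(u)-h_k(u')\to0$.*

*(b) For $\mu$-a.e. $\omega$, every bounded operator commuting with all $L_k$ acts as a single scalar on the vectors $e_u$ with $u\in U$ resolved. If $o$ is resolved, these vectors lie in $H_o$.*

*Proof.* The $(u',u)$ entry of $TL_k=L'_kT$ reads
$$\big(h_k(u)^2-h_k(u')^2\big)T_{u'u}=\sum_{v\in S_k(u)\cap U}T_{u'v}-\sum_{v'\in S_k(u')\cap U'}T_{v'u}.$$
Rows and columns of $T$ are square summable, so the right side is $o(1)\cdot(h_k(u)+h_k(u'))$. This proves (a).

By (a) and Lemma 1(b), a commuting $T$ has no off-diagonal entries in the row or column of a resolved node. For resolved $u\neq v$, the $(v,u)$ entry with $k=d(u,v)$ gives $T_{uu}=T_{vv}$. Applying this to the projection onto $H_o$ proves the last claim. ∎

The next lemma says that measurements of $b_k$ become independent of the sample near the root.

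**Lemma 3.** *For $Z\in\mathcal M$ and bounded Borel $\phi$,*
$$\int(\phi-\bar\phi)\langle b_k,Zb_k\rangle\,d\mu\to0\qquad(k\to\infty).$$

*Proof.* We may assume that $\phi$ depends only on $B_j(o)$. Put $\sigma=\gamma s_k(o)$. For a node set $W$, let $L_W$ be its distance-$k$ Laplacian, padded with zeros, and let $a_W=\sigma^{-1/2}\mathbf 1_{S_k(o)\cap W}$. By (3), $b_k$ is within $|h_k/\sqrt\sigma-1|$ of $\psi_0(L_U/\sigma)a_U$, where
$$\psi_0(x)=\frac1{1+\sqrt x}=\frac1\pi\int_0^\infty\frac{\sqrt t\,dt}{(1+t)(x+t)}.$$
This error tends to zero in $L^2(\mu)$. Moreover, $\psi_0$ is a uniform limit on $[0,\infty)$ of finite combinations $\psi$ of the functions $1/(x+t)$, $t>0$. It therefore suffices to fix such a $\psi$ and replace $b_k$ by $g(U)$, where $g(W)=\psi(L_W/\sigma)a_W$.

We claim that, for a constant $C=C(\psi,\gamma)$,
$$\sum_{z\in W}\|g(W)-g(W\setminus z)\|^2\le C, \tag{5}$$
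$$\|g(W)-g(W\setminus z)\|^2\le C/\sigma\quad\text{for }z\notin S_k(o). \tag{6}$$
It is enough to treat $g=\sigma(L_W+t\sigma)^{-1}a_W$, whose norm is at most $1/(t\sqrt\gamma)$. With $J_z=L_W-L_{W\setminus z}$, the resolvent identity gives
$$\|g(W)-g(W\setminus z)\|\le\frac{1_{z\in S_k(o)}}{t\sqrt\sigma}+\frac{\|J_zg\|}{t\sigma},$$
$$\|J_zg\|^2=(L_Wg)_z^2+\sum_{v\in S_k(z)\cap W}(g_v-g_z)^2 .$$
Hence $\sum_z\|J_zg\|^2=\|L_Wg\|^2+2\langle g,L_Wg\rangle=O(\sigma^2)$, which proves (5).

For $z\in W\setminus S_k(o)$, put $q=|S_k(z)\cap W|$. Then $(L_Wg)_z=-t\sigma g_z$, so $|g_z|\le\sqrt q\,\|g\|/(q+t\sigma)$. It follows that $\|J_zg\|^2\le(t\sigma/4+4)\|g\|^2$, which proves (6).

By (6), we may replace $g(U)$ by
$$g_o=g\big(U\cap B_{\rho(k)}(o)\setminus B_j(o)\big)$$
at cost $o(1)$ in $L^2(\mu)$, provided $\rho(k)$ grows fast enough. Define $g_u$ in the same way at every node, and put
$$\Psi_u=1_{u\in U}\,(\phi-\bar\phi)(\omega_u)\,g_ug_u^\top,\qquad\Psi=\sum_u\Psi_u\in\mathcal M .$$
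By mass transport, the integral to be estimated is $\tau(Z\Psi)$.

We next bound $\|\Psi\|_\tau$ uniformly in $k$. Use the unconditioned sample, and let $\partial_u$ be the identity minus averaging over the sample in $B_j(u)$. Given $G$, these are commuting orthogonal projections, and $\partial_u\Psi_u=\Psi_u$. Mass transport gives
$$\gamma\|\Psi\|_\tau^2=\mathbb E\sum_u\langle\Psi_o,\Psi_u\rangle_F=\mathbb E\sum_u\langle\partial_u\Psi_o,\partial_o\Psi_u\rangle_F\le\mathbb E\sum_u\|\partial_u\Psi_o\|_F^2 .$$
Each node lies in a bounded number of the balls $B_j(u)$. By the Efron–Stein inequality, the last expression is at most a constant times
$$\mathbb E\sum_{z\in U}\|\Psi_o(U)-\Psi_o(U\setminus z)\|_F^2 .$$
The nodes of $B_j(o)$ contribute a bounded amount, and (5) bounds the rest.

Since $\|\Psi\|_\tau$ is bounded, we may assume that $Z$ is local. Using (6) again, delete a larger fixed ball about $o$ from the argument of $g$. Given $(G,o)$, the quantity $\langle g,Zg\rangle$ is then independent of the sample in $B_j(o)$. Its integral against $\phi-\bar\phi$ is zero. ∎

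We also need a standard ergodicity fact.

**Lemma 4.** *A bounded Borel function $\alpha$ of $(G,U)$ that does not depend on the root is a.s. a function of $G$.*

*Proof.* Use the unconditioned sample, and subtract $\mathbb E[\alpha\mid G]$. Approximate $\alpha$ in $L^2$ by a local $\phi$ with zero mean given $(G,o)$. The walk $(o_i)$ that crosses each incident edge with probability $1/(2\Delta)$ preserves the law of the rooted sample. So $\mathbb E[\phi(o)\phi(o_i)]$ approximates $\mathbb E\alpha^2$ uniformly in $i$. It tends to zero because $d(o,o_i)\to\infty$ in probability. ∎

## Appendix B: A Coupling of Two Samples

For a.e. $\omega$, the map $\Gamma\mapsto\mathsf E(1_\Gamma)_\omega$ is positive and finitely additive on the countable algebra of clopen subsets of $\Omega$. By compactness, it extends to a positive operator-valued Borel measure $P_\omega$ with $P_\omega(\Omega)=I$. This measure does not depend on the root. By normality, $P_\omega(\Gamma)=\mathsf E(1_\Gamma)_\omega$ a.s. for each Borel $\Gamma$.

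For Borel $\mathcal S\subset\Omega^2$, write $\mathcal S_\omega=\{\omega':(\omega,\omega')\in\mathcal S\}$ and $\mathcal S^\omega=\{\omega':(\omega',\omega)\in\mathcal S\}$. For $X,Y\in\mathcal N$, define a signed measure by
$$\begin{aligned}m(X,Y)(\mathcal S)&=\int\langle Xe_o,P_\omega(\mathcal S_\omega)Ye_o\rangle\,d\mu\\&=\int\langle X^\top e_o,P_\omega(\mathcal S^\omega)Y^\top e_o\rangle\,d\mu.\end{aligned} \tag{7}$$
The two expressions agree because both equal $\tau(\mathsf E(1_\Gamma)X^\top\mathsf E(1_{\Gamma'})Y)$ on a rectangle $\Gamma\times\Gamma'$.

Extend $m$ bilinearly to finite combinations of elements of $\mathcal N$ whose coefficients are bounded Borel functions on $\Omega^2$. Write $m[X]=m(X,X)$. The form $m$ is positive semidefinite, so its densities obey the Cauchy–Schwarz inequality. By the first line of (7), $m[X]$ depends only on the vectors $Xe_o$.

The measure $K=m[I]$ is a symmetric probability measure with both marginals equal to $\mu$. Put $\nu_k=m[h_k-L_k^{1/2}]$, which has mass at most one. Its image under exchange of the two samples is $\nu_k^\top=m[h_k'-L_k^{1/2}]$. Subtracting the two arguments gives
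$$(h_k-h_k')^2K\le2\nu_k+2\nu_k^\top. \tag{8}$$

Given a sequence of scales, write $u\approx u'$ if $h_k(u)-h_k(u')\to0$ along it, and put
$$\mathcal H=\{(\omega,\omega'):u\approx u'\text{ for some }u\in U,\ u'\in U'\}.$$
This set is symmetric and does not depend on either root.

**Lemma 5.** *Every sequence of scales tending to infinity has a subsequence with the following properties.*

*(a) We have $o\approx o'$ for $K$-a.e. pair in $\mathcal H$.*

*(b) Off $\mathcal H$, we have $K\ll\nu+\nu^\top$ for a measure $\nu$ with first marginal at most $\mu$. Under $\nu$, given $(G,o)$ and $\omega'$, the other nodes of $G$ are sampled independently with probability $\gamma$.*

*(c) There is a function $\alpha$ of $G$, with values in $[0,1]$, such that a.s. $\langle e_u,P_\omega(\mathcal H_\omega)e_v\rangle=\alpha1_{u=v}$ for all resolved $u,v\in U$.*

*Proof.* Pass to a weak limit $\nu$ of the $\nu_k$. Its first marginal is at most $\mu$. For local $\phi,\psi$, Lemma 3 with $Z=\mathsf E(\psi)$ gives
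$$\int\phi(\omega)\psi(\omega')\,d\nu=\int\bar\phi(\omega)\psi(\omega')\,d\nu .$$
This is the sampling property in (b).

Let $K_s$ be the part of $K$ singular to $\nu+\nu^\top$. For each $\delta>0$ there is a clopen $\mathcal S$ with $K_s(\mathcal S^c)<\delta$ and $(\nu+\nu^\top)(\mathcal S)<\delta$. By (8),
$$\limsup_k\int_{\mathcal S}(h_k-h_k')^2dK\le2\delta .$$
Thus $h_k-h'_k\to0$ in $K_s$-measure. Pass to a subsequence along which it converges $K_s$-a.e. Lemma 1(a) gives $(\nu+\nu^\top)(\mathcal H)=0$. Therefore $K_s$ is the restriction of $K$ to $\mathcal H$, proving (a) and (b).

For (c), take $\mathcal S=\mathcal H\cap(\Gamma\times\Omega)$. The operator $Z=P_\omega(\mathcal S^\omega)$ does not depend on the root, so the second line of (7) equals $\tau(XZY^\top)=\tau(ZY^\top X)$. Put $Q=P_\omega(\mathcal H_\omega)$. Since $\Gamma$ is arbitrary, a.s.
$$\langle Xe_o,QYe_o\rangle=\langle Y^\top Xe_o,Qe_o\rangle$$
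for all polynomials $X,Y$. Hence the compression of $Q$ to $H_o$ commutes with every $L_k$. Apply Lemma 2(b) at a resolved root, and then Lemma 4. ∎

Call a pair $(\omega,\omega')$ *matched* if, for every polynomial $X$,
$$\frac{dm(X,I)}{dK}=\langle Xe_o,e_o\rangle=\langle Xe_{o'},e_{o'}\rangle. \tag{9}$$
The densities are fixed for the countably many monomials and extended linearly. This notion does not depend on a sequence of scales.

**Lemma 6.** *For a subsequence as in Lemma 5, $K$-a.e. pair in $\mathcal H$ with both roots resolved is matched.*

*Proof.* Discard the null set of samples on which Lemma 1(b) fails. Let $\mathcal S$ be the set of pairs with resolved roots and $o\approx o'$. The sets $\mathcal S_{\omega_u}$, $u\in U$, are disjoint. Mass transport therefore gives
$$\int\operatorname{tr}P_\omega(\mathcal S_\omega)\,d\mu=\int\sum_{u\in U}\langle e_o,P_\omega(\mathcal S_{\omega_u})e_o\rangle\,d\mu\le1 .$$
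So $\Theta(\mathcal T)=\int\operatorname{tr}P_\omega(\mathcal T_\omega)\,d\mu$ is a finite measure on $\mathcal S$. By (7), on $\mathcal S$,
$$|m(X,I)|\le\|Xe_o\|\,\Theta,\qquad |m(X,I)|\le\|X^\top e_{o'}\|\,\Theta^\top .$$
Take densities of the absolutely continuous parts with respect to $K$. At a.e. pair in $\mathcal S$, the functional $\ell(X)=dm(X,I)/dK$ has $\ell(I)=1$. It is bounded by a multiple of $\|Xe_o\|$ and by a multiple of $\|X^\top e_{o'}\|$. Hence there are square-summable vectors $\xi,\xi'$ with
$$\ell(X)=\langle Xe_o,\xi\rangle=\langle X\xi',e_{o'}\rangle .$$

Let $\Pi$ project onto the closure of $\{Xe_o\oplus X\xi'\}$. It commutes with each $L_k\oplus L_k'$, and its range is orthogonal to $\xi\oplus(-e_{o'})$. Its blocks are intertwiners. Since both roots are resolved and $o\approx o'$, Lemma 2(a) gives
$$\Pi(e_o\oplus0)=ae_o\oplus ce_{o'} .$$
Here $a>0$, because $e_o\oplus0$ is not orthogonal to $e_o\oplus\xi'$. Applying $X$ and using the orthogonality yields $a\ell(X)=c\langle Xe_{o'},e_{o'}\rangle$. Taking $X=I$ gives $a=c$. Exchanging the two samples gives the other equality in (9). ∎

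## Appendix C: Almost Every Resolved Pair Is Matched

Let $\Omega_j$ be the set of samples in which every node of $B_j(o)$ is resolved, so that $\mu(\Omega_j^c)=\beta_j$.

**Proposition 1.** *$K$-a.e. pair in $\Omega_1\times\Omega_1$ is matched.*

*Proof.* Suppose not. Measure sets of rooted edges $(G,o,v)$ by $\mathbb E\sum_{v\sim o}$, which is invariant under reversal of the edge. Let $\mathcal E_0$ consist of the edges for which, given $(G,o)$, an unmatched pair in $\Omega_1^2$ has positive $K$-probability. It has positive measure, and both ends of its edges are resolved.

*Step 1: Choice of scales.* Put
$$V_k(\mathcal E)=\int_{\mathcal E}\big(\sqrt{s_k(o)}-\sqrt{s_k(v)}\big)^2 .$$
We distinguish two cases by a parameter $t$.

- If some $\mathcal E_1\subset\mathcal E_0$ of positive measure has $V_k(\mathcal E_1)$ bounded along a sequence, restrict to that sequence and set $t=1$.
- Otherwise $V_k\to\infty$ on every subset of $\mathcal E_0$ of positive measure. Set $\mathcal E_1=\mathcal E_0$ and $t=0$.

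Let $\mathcal E$ be the union of $\mathcal E_1$ and its reversal, and put $\bar w(G,o)=\#\{v:(G,o,v)\in\mathcal E\}$.

For $R\ge5$, let $\Gamma_R$ be the event that no sampled node has distance in $[5,R]$ from the root. These events decrease. Their probability given $(G,o)$ is at most $\epsilon_R=(1-\gamma)^{R-4}$. Pass to a subsequence along which all the limits
$$\eta_R=\lim_k\int\bar w\,\langle b_k,\mathsf E(1_{\Gamma_R})b_k\rangle\,d\mu$$
exist and Lemma 5 holds. The numbers $\eta_R$ decrease to some $\eta_\infty\geq0$.

We will show that
$$\int\bar w\,(1-\alpha)\,d\mu=0. \tag{10}$$
At a resolved root, $1-\alpha$ is the conditional $K$-probability of $\mathcal H^c$. So (10) and Lemma 6 contradict the choice of $\mathcal E_1$.

*Step 2: Isolated pairs.* Fix $R$. Suppose that
$$U\cap\big(B_{2R}(o)\cup B_{2R}(v)\big)=\{o,v\}$$
for a necessarily unique $v$ with $(G,o,v)\in\mathcal E$. In this case put $w(\omega)=\gamma^{-1}(1-\gamma)^{2-|B_{2R}(o)\cup B_{2R}(v)|}$, and otherwise put $w(\omega)=0$. Then $w$ is bounded, and its average over the sample is $\bar w$. The measure $w\mu$ is invariant under the *swap* that moves the root from $o$ to $v$.

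Let $\Pi\in\mathcal N$ project onto
$$\bigcap_{k=2}^{2R}\ker L_k\ \cap\ \big(\ker(L_1+\dots+L_R)\big)^\perp .$$
This space contains $e_o-e_v$ when $w>0$. We claim that $\Pi1_{\Gamma_R^c}=0$.

Let $g$ lie in the space, with $g_u\ne0$. Let $C$ be the component of $u$ when sampled nodes within distance $R$ are joined. Then $g$ is not constant on $C$. This follows from square summability if $C$ is infinite, and from $g\perp\mathbf 1_C$ if it is finite. Since $g$ agrees at the two ends of any pair at distance in $[2,2R]$, there are adjacent $y,z\in C$ with $g_y\ne g_z$.

A sampled node at distance in $[3,2R-1]$ from $y$ would force $g_y=g_z$, so there is none. Hence $C\subset B_2(y)$, and $\omega_u\in\Gamma_R$. This proves the claim.

It follows that $\Pi\,\mathsf E(1_{\Gamma_R^c})\,\Pi=0$. Therefore
$$P_\omega(\Gamma_R^c)(e_o-e_v)=0\quad\text{a.s. on }\{w>0\}. \tag{11}$$

When $t=0$, more is true. By (11), the restriction of $wK$ to $\Omega\times\Gamma_R^c$ is swap invariant. Applying (8) at both $o$ and $v$ gives
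$$\int\chi\,\big(h_k(o)-h_k(v)\big)^2d\mu\le16\|w\|_\infty,\qquad\chi=w\langle e_o,P_\omega(\Gamma_R^c)e_o\rangle .$$
By Lemma 1, the integral remains bounded when $h_k$ is replaced by $\sqrt{s_k}$. Averaging $\chi$ over the sample gives a density on $\mathcal E$ whose positive superlevel sets have bounded $V_k$. Since $t=0$, these sets are null, so $\chi=0$.

Set $X=(1-t)I+tL_1$. In both cases we have shown that, a.s. on $\{w>0\}$,
$$f:=Xe_o=e_o-te_v,\qquad P_\omega(\Gamma_R^c)f=0. \tag{12}$$

*Step 3: An upper bound.* For Borel $\Gamma$, define the seminorm $|Y|_\Gamma^2=\int_{\Omega\times\Gamma}w\,dm[Y]$. Put
$$Y_k=(h_k-L_k^{1/2})X,\qquad Y_k'=(h'_k-L_k^{1/2})X .$$
On $\{w>0\}$,
$$Y_ke_o=b_k(o)-tb_k(v)-t\big(h_k(o)-h_k(v)\big)e_v. \tag{13}$$
For $k>2R+1$, Lemma 1 and the choice of scales give $|Y_k|_\Omega^2=\int w\|Y_ke_o\|^2d\mu\le C_0$, where $C_0$ does not depend on $R$. By (12),
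$$|Y_k'|^2_{\Gamma_R^c}=|Y_k|^2_{\Gamma_R^c}\le C_0 .$$
The second line of (7) gives
$$|Y_k'|_\Gamma^2=\int_\Gamma\langle b_k,X\mathsf E(w)Xb_k\rangle\,d\mu .$$
Lemma 3 with $\phi=1_{\Gamma_R}$ now yields $|Y_k'|_{\Gamma_R}^2\le\epsilon_R|Y_k'|_\Omega^2+o(1)$. Combining these bounds,
$$\limsup_k|Y_k'|^2_{\Gamma_R}\le\frac{C_0\epsilon_R}{1-\epsilon_R}. \tag{14}$$

Fix $R'>R$ and let $\Gamma=\Gamma_R\setminus\Gamma_{R'}$. On $\{w>0\}$, define
$$Z_k=(h_k-h_k')X+\big(h_k(o)-h_k(v)\big)(I-X).$$
By (13), $Z_ke_o=b_k(o)-tb_k(v)-Y_k'e_o$. By Lemma 3 with $\phi=w$, the squared seminorm of the term $b_k(o)$ tends to $\eta_R-\eta_{R'}$. The same holds for $b_k(v)$, by swap invariance. With (14), this gives
$$\limsup_k|Z_k|_\Gamma\le\delta_R:=2\sqrt{\eta_R-\eta_\infty}+\sqrt{\frac{C_0\epsilon_R}{1-\epsilon_R}}. \tag{15}$$
Note that $\delta_R\to0$ as $R\to\infty$.

*Step 4: A lower bound off $\mathcal H$.* Let $\lambda$ be the restriction of $w\,m[X]$ to $\mathcal H^c\cap(\Omega\times\Gamma)$. Let $\theta=dm(I-X,X)/dm[X]$, which is zero when $t=0$. Cauchy–Schwarz gives
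$$|Z_k|_\Gamma^2\ge\int W_k^2\,d\lambda,\qquad W_k=(1+\theta)h_k(o)-\theta h_k(v)-h_k' .$$
We claim that
$$\limsup_k\Big|\int e^{\mathrm iW_k}d\lambda\Big|\le e^{-(1-\gamma)/16}\lambda(\Omega^2). \tag{16}$$

It suffices to prove this for each term of a finite decomposition of $\lambda$. If $t=0$, then $\lambda\le wK$. If $t=1$, then $\lambda$ is at most twice the sum of $wK$ and its swap. The swap preserves $\mathcal H$ and the form of $W_k$, with $\theta$ replaced by $-1-\theta$. By Lemma 5(b), we may thus assume that $\lambda$ has a density with respect to $\nu$ or $\nu^\top$.

When $t=1$, the differences $h_k(o)-h_k(v)$ are bounded in $L^2(\lambda)$. We may therefore approximate $\theta$ in measure by a function local in both samples, with error in (16) small uniformly in $k$. We may then approximate the density in $L^1$ by a nonnegative local function, supported where $o$ has exactly one sampled neighbor.

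Under $\nu$, condition on $(G,o)$, on $\omega'$, and on the sample in a sufficiently large fixed ball. Then (4) applies with $a=1+\theta$ and $a'=-\theta$. Since $a+a'=1$,
$$a^2+a'^2+2aa'c_k=1-2aa'(1-c_k)\ge\tfrac12 .$$
Under $\nu^\top$, apply (4) in the same way to $h_k'$ alone. This proves (16).

*Step 5: Conclusion.* Put $c_\gamma=2(1-e^{-(1-\gamma)/16})>0$. Since $W^2\ge2(1-\cos W)$, (15) and (16) give $c_\gamma\lambda(\Omega^2)\le\delta_R^2$. Let $R'\to\infty$, so that $P_\omega(\Gamma_{R'})\to0$ strongly a.s. By (12) and Lemma 5(c),
$$\frac{\delta_R^2}{c_\gamma}\ge\int w\,\langle f,P_\omega(\mathcal H_\omega^c)f\rangle\,d\mu\ge\int w(1-\alpha)\,d\mu=\int\bar w(1-\alpha)\,d\mu .$$
Letting $R\to\infty$ proves (10). ∎

## Appendix D: Proof of Theorem 1

Consider a matched pair in $\Omega_j\times\Omega_j$, outside the null sets of Lemmas 1 and 2. By (9), $\|Xe_o\|=\|Xe_{o'}\|$ for every polynomial $X$. So $Xe_o\mapsto Xe_{o'}$ extends to an isometry $T$ from $H_o$ onto $H_{o'}$. Extended by zero, $T$ is an intertwiner.

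By (9), $h_k=h_k'$. Hence $T$ maps $\mathbf 1_{S_k(o)\cap U}$ to $\mathbf 1_{S_k(o')\cap U'}$. For $k\le j$ and $u'\in S_k(o')\cap U'$, some $u\in S_k(o)\cap U$ therefore has $T_{u'u}\ne0$. Both nodes are resolved. By Lemmas 1(b) and 2(a), this is the only nonzero entry in its row and in its column, and so it equals one.

The same argument applies to $T^\top$. Thus $T$ induces a root-preserving bijection between the two sampled $j$-balls. This bijection preserves the entries of every $L_k$, so it is an isometry. Consequently $TFe_o=Fe_{o'}$. Since $Fe_o\in H_o$ by Lemma 2(b),
$$\|(F-X)e_o\|=\|(F-X)e_{o'}\|\quad\text{for every polynomial }X. \tag{17}$$

Fix $\delta>0$, and enumerate the polynomials with rational coefficients as $X_1,X_2,\dots$. Let $\Lambda_i\subset\Omega_j$ be the set on which $i$ is the first index with $\|(F-X_i)e_o\|\le\delta$. By Lemma 2(b), these sets partition $\Omega_j$ up to a null set. By Proposition 1 and (17), $K(\Lambda_i\times\Lambda_l)=0$ for $i\ne l$.

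Put $F_s=\sum_{i\le s}X_i1_{\Lambda_i}$. By (7) and (9),
$$\|\mathsf EF_s\|_\tau^2=\sum_{i,l\le s}m(X_l^\top X_i,I)(\Lambda_i\times\Lambda_l)=\sum_{i\le s}\int_{\Lambda_i\times\Omega_j}\|X_ie_o\|^2dK .$$
The same sum taken over $\Lambda_i\times\Omega$ equals $\|F_s\|_\tau^2$. Subtracting, and using that the second marginal of $K$ is $\mu$,
$$\|F_s-\mathsf EF_s\|_\tau^2\le(C_F+\delta)^2\beta_j .$$
Also $\limsup_s\|F-F_s\|_\tau^2\le\delta^2+C_F^2\beta_j$. The triangle inequality, followed by $s\to\infty$ and $\delta\to0$, proves (2) and hence Theorem 1. ∎
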